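# Sparse Sketches Have the Singular Values of Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical rank of a large matrix $A$ can be estimated from the singular values of a sketch $AX$ with $r$ columns. Meier and Nakatsukasa justified this for Gaussian $X$ by bounds that determine $\sigma_i(AX)$ up to a constant factor and a tail term. We determine $\sigma_i(AX)$ up to a factor $1\pm\epsilon$, and we do so for sparse $X$. For every $A$, simultaneously for all $i\le0.9r$, a sketch with $O(\epsilon^{-2}\log(1/\epsilon)\log r)$ nonzeros per row satisfies $\sigma_i(AX)=(1\pm\epsilon)\bar\sigma_i$ with high probability. The numbers $\bar\sigma_i^2$ are the roots of an explicit polynomial, and are the same as for a Gaussian sketch. Nothing is assumed about the size, spectrum or coherence of $A$. For sketches with independent entries, the sparsity is optimal up to the factor $\log(1/\epsilon)$.

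## 1. Introduction

Algorithms for low-rank approximation usually need to be told how many singular values matter. An inexpensive way to find out is to multiply $A\in\mathbb R^{m\times n}$ by a random matrix $X\in\mathbb R^{n\times r}$ and inspect the singular values of the product. The main theorem of Meier and Nakatsukasa [20, Thm. 4] states that, if $X$ has independent $\mathcal N(0,1/r)$ entries, then

$$
1-\sqrt{\frac ir}\le \mathbb E\frac{\sigma_i(AX)}{\sigma_i(A)}\le 1+\sqrt{\frac{r-i+1}{r}}+\frac{\sigma_{r+1}(A)}{\sigma_i(A)}\Big(1+\sqrt{\frac{n-r}{r}}\Big), \tag{1}
$$

together with a corresponding tail bound.

The two sides of (1) always differ by at least $1$, and the right side grows with $n$. Moreover, a Gaussian sketch costs $O(mnr)$ operations, so faster sketches are used in practice. For these, [20] relies on the subspace embedding property, which does not explain why they are observed to behave like Gaussian sketches.

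We prove that sparse sketches do behave like Gaussian ones, one singular value at a time. There are explicit numbers $\bar\sigma_i$, lying in the range given by (1), such that a sketch with $s\ge C\log r$ nonzeros per row satisfies, with high probability,

$$
\Big|\frac{\sigma_i(AX)}{\bar\sigma_i}-1\Big|\le C\sqrt{\frac{\log r}{s}\,\log\frac{es}{\log r}}\qquad\text{for all } i\le 0.9r .
$$

This is Theorem 10. The error tends to zero whenever $s/\log r\to\infty$, and this condition is necessary for sparse sketches with independent entries. Forming such a sketch costs $O(s\operatorname{nnz}(A))$ operations.

*Notation.* All random matrices are real. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $\sigma_i=\sigma_i(A)$ is zero beyond the rank. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. The letter $\xi$ denotes independent uniform signs. The letters $C,c$ denote positive absolute constants that may change from line to line.

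### 1.1. The sketches and their predicted singular values

**Definition 1.** Let $1\le s\le r$. A random $X\in\mathbb R^{n\times r}$ is an *embedding matrix with parameter $s$* if it is of one of the following types.

- **(B)** The entries are independent, with mean $0$, variance $1/r$ and $|X_{jl}|\le s^{-1/2}$. An example is the *sparse sign matrix*, whose entries are $\pm s^{-1/2}$ with probability $s/(2r)$ each and zero otherwise.
- **(H)** The columns are divided into $s$ equal blocks. Each row has one entry $\pm s^{-1/2}$ in each block, with all positions and signs uniform and independent. This is the hashing matrix of [15], also called SparseStack.
- **(G)** The entries are independent $\mathcal N(0,1/r)$, and $s=r$.

Define

$$
p_A(x)=\prod_j\Big(1-\frac{\sigma_j^2}{r}\frac{d}{dx}\Big)x^r .
$$

For Gaussian $X$, rotation invariance and the matrix determinant lemma give $p_A(x)=\mathbb E\det(xI-X^TA^TAX)$. The roots $\gamma_1\ge\dots\ge\gamma_r$ of $p_A$ are real and nonnegative (Lemma 9), and we set $\bar\sigma_i=\sqrt{\gamma_i}$. Errors will be measured by

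$$
\beta=\sqrt{\frac Ls\log\frac{es}{L}},\qquad 1\le L\le s, \tag{2}
$$

where $L$ is a logarithmic parameter specified in each statement.

Section 2 reviews earlier work. Section 3 proves an additive estimate for the eigenvalues of a symmetric matrix built from $X$. Section 4 turns it into the main theorem and shows that the sparsity is nearly optimal. Two technical steps are in the appendix.

## 2. Related work

### 2.1. Singular values of sketches and sample covariance matrices

Additive eigenvalue estimates from sketches were obtained by Andoni and Nguyễn [1] and Swartworth and Woodruff [24]. Relative estimates appear in Gittens and Tropp [11], in [20], and in Barzilai and Shamir [3]. These works compare the sketch with the original spectrum. When $i$ is proportional to $r$, the two generally differ by a constant factor, so a vanishing error requires a different centering.

Local laws [16, 18] provide such a centering, with much finer errors than ours. Their rigidity estimates assume a bounded population spectrum and regularity of the limiting density. Those assumptions exclude the strongly graded spectra that arise in rank estimation.

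### 2.2. Sparse embeddings and universality

Nelson and Nguyễn [21] conjectured that $O(d/\epsilon^2)$ columns and $O(\epsilon^{-1}\log d)$ nonzeros per row suffice to embed a $d$-dimensional subspace. After progress including [7, 26], a proof for SparseStack was given by Heidary [12]. Moment bounds for embeddings also extend to matrices with a tail [8]. Such results bound the distortion by a constant multiple of $\sqrt{d/r}$, and do not locate the singular values within that range.

The closest result to ours is the universality principle of Brailovskaya and van Handel [5]; see also [27]. It applies to much more general random matrices. For our model it compares the spectrum with its Gaussian counterpart as a set, with additive error of order $(\log^4N/s)^{1/6}$ in dimension $N$. We obtain a relative error for each index, of order $(\log r/s)^{1/2}$ up to the second logarithm in (2).

### 2.3. Expected characteristic polynomials

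We use stable polynomials as in Heilmann and Lieb [13] and Marcus, Spielman and Srivastava [19]. Inequality (5) below is an analogue of the Christoffel–Darboux identity for matching polynomials in [13]. Dette [9] approximated white Wishart eigenvalues by Laguerre roots. Hu, Song and Wu [14] follow the roots of a conditional expected characteristic polynomial along a matrix Brownian motion, and obtain majorization and least singular value estimates for shifted Gaussian matrices. A related walk appears in [28].

Our gradual exposure of the entries is a discrete form of Eldan's stochastic localization [10]. The exchange steps discretize the Wright–Fisher diffusion, and the trace exponential potential is standard in matrix concentration [25]. The main new ingredient is Lemma 4, which cancels the motion of a root by small matrix corrections.

## 3. Eigenvalues stay close to roots: $\lambda_k-\rho_k=O(\beta)$ for all $k$

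Fix $T\in\mathbb R^{d\times n}$ with $\|T\|\le1$, and put $N=d+r$. Regard the row indices $j$ and column indices $l$ of $X$ as the vertices of a complete bipartite graph, and the entries of $X$ as its edges. Let $a_j\in\mathbb R^N$ be the $j$th column of $T$ followed by $r$ zeros, and let $a_l$ be the $(d+l)$th coordinate vector. Then $\sum_pa_pa_p^T\preceq I$, where $p$ runs over all vertices.

For an edge $e=pq$ and an array of variances $v=(v_e)\ge0$, set

$$
B_e=a_pa_q^T+a_qa_p^T,\qquad
\mathcal B(X)=\sum_eX_eB_e=\begin{bmatrix}0&TX\\X^TT^T&0\end{bmatrix},\qquad
\nu(v)=\Big\|\sum_ev_eB_e^2\Big\| .
$$

For functions of a symmetric matrix, let $D_M$ be the derivative in direction $M$. Write $\partial_w=D_{ww^T}$ for a vector $w$, and $\partial_p=\partial_{a_p}$.

If $B=aw^T+wa^T$, then $\det(Z+x\,aa^T+y\,ww^T+zB)$ is a linear combination of $1,x,y,z$ and $xy-z^2$. Hence, on the determinant and all its derivatives,

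$$
\partial_a^2=0,\qquad \partial_aD_B=0,\qquad D_B^2=-2\partial_a\partial_w. \tag{3}
$$

Define

$$
P=P_v=\prod_{e=pq}(1-v_e\partial_p\partial_q)\,(1-\eta D_I)^N\det .
$$

The parameter $\eta\ge0$ serves only to make roots simple, and is zero unless stated otherwise. By (3), differentiation in $v_e$ acts on $P$ as $-\partial_p\partial_q$. Also by (3), if $\eta=0$ and $X$ has independent centered entries with variances $v$, then $P_v(Z)=\mathbb E\det(Z-\mathcal B(X))$.

For real symmetric $H$, let $\rho_1(H,v)\ge\dots\ge\rho_N(H,v)$ be the roots of the monic polynomial $x\mapsto P_v(xI-H)$. We first recall some standard facts.

**Lemma 2.** *The roots $\rho_k$ are real, and are simple if $\eta>0$. They are nondecreasing in $H$, and $\rho_{k+1}(H+ww^T,v)\le\rho_k(H,v)$. At every real symmetric matrix, and for all real vectors $a,w$,*

$$
\partial_aP\,\partial_wP-P\,\partial_a\partial_wP\ge0. \tag{4}
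$$

*Proof.* Call $F$ stable if $F(Z)\neq0$ for all complex symmetric $Z$ with $\operatorname{Im}Z\succ0$. The determinant is stable. The operator $1-\eta D_I$ preserves stability, because $\operatorname{Im}(D_IF/F)<0$.

Suppose $F$ is stable and satisfies (3). Then $F(Z)+z\,\partial_qF(Z)\ne0$ for $\operatorname{Im}z\ge0$, so $\partial_qF/F$ is zero or lies in the open lower half-plane. By Hurwitz's theorem, $\partial_qF$ is stable or identically zero. In the first case

$$
\frac{\partial_p\partial_qF}{F}=\frac{\partial_p\partial_qF}{\partial_qF}\cdot\frac{\partial_qF}{F}
$$

is never a positive number. Thus $1-v_e\partial_p\partial_q$ preserves stability. So $P$ is stable and the roots are real.

Each factor $1-\eta\,d/dx$ lowers the multiplicity of multiple roots and creates no new ones [22], which gives simplicity. The polynomial $(x,y)\mapsto P(Z+x\,aa^T+y\,ww^T)$ is multiaffine, and is real stable or zero. Inequality (4) is the Rayleigh inequality for such polynomials [6].

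Now let $\eta>0$ and write $P(xI-H-y\,ww^T)=f(x)-yg(x)$. If a root had negative derivative in $y$, a small negative imaginary increment of $y$ would move it into the upper half-plane, contradicting stability. This proves monotonicity. A root of $f$ is a root of $f-yg$ either for all $y>0$ or for none, so by simplicity no other root can cross it. This proves interlacing. Both statements extend to $\eta=0$ by continuity. ∎

### 3.1. Two deterministic lemmas

In this subsection $\eta>0$. Fix $\rho=\rho_k(H,v)$ and $Z=\rho I-H$. Divide $P$ by the nonzero number $D_IP(Z)$, and denote derivatives at $Z$ by subscripts, as in $P_{pw}=\partial_p\partial_wP(Z)$. Let $\Pi$ be the gradient of $\rho_k$ with respect to $H$. Then

$$
\Pi\succeq0,\qquad \operatorname{tr}\Pi=1,\qquad D_MP(Z)=\operatorname{tr}(\Pi M),\qquad \sum_pP_p\le1 .
$$

Edges with $v_e=0$ are ignored, and $0/0$ is read as $0$.

**Lemma 3.** *For every vertex $p$ and vector $w$, the numbers $R_p(q,w)=P_{pq}P_{pw}-P_pP_{pqw}$ are nonnegative, and*

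$$
\sum_qv_{pq}R_p(q,w)\le P_pP_w. \tag{5}
$$

*Moreover,*

$$
v_{pq}P_{pq}^2\le P_pP_q,\qquad \sum_{e=pq}\frac{v_eP_{pq}^2}{\max(P_p,P_q)}\le2. \tag{6}
$$

*Proof.* Apply (4) to the pair $a_q,w$ at $Z+x\,a_pa_p^T$. Since $P(Z)=0$, we obtain, for all real $x$,

$$
P_qP_w+x\Gamma_p+x^2R_p(q,w)\ge0,\qquad \Gamma_p=P_wP_{pq}+P_qP_{pw}-P_pP_{qw}.
$$

Hence $R_p(q,w)\ge0$ and $\Gamma_p^2\le4P_qP_wR_p(q,w)$. The same holds with $p$ and $q$ interchanged, and $\Gamma_p+\Gamma_q=2P_wP_{pq}$. If $P_w>0$, it follows that

$$
P_wP_{pq}^2\le2\max(P_p,P_q)\big(R_p(q,w)+R_q(p,w)\big). \tag{7}
$$

Let $F$ be the polynomial obtained from $P$ by setting the variances of all edges at $p$ to zero. Since $\partial_p^2=0$, we have $\partial_pF=\partial_pP$ and $F=P+\sum_qv_{pq}\partial_p\partial_qP$. Inequality (4) for $F$ and the pair $a_p,w$, evaluated at $Z$, is exactly (5).

Taking $w=a_q$ in (5) gives the first part of (6). For the second, fix any $w$ with $P_w>0$. By (7) and (5), the sum is at most

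$$
\frac2{P_w}\sum_p\sum_qv_{pq}R_p(q,w)\le2\sum_pP_p\le2 .\qquad∎
$$

We will move the state $(H,v)$ by small random steps. Fix $b>0$ and a step size $h>0$, and suppose that all variances lie in $[0,b^2]$. There are two kinds of step.

A **revealing step** is specified by a set $E$ of edges and numbers $|\kappa_e|\le2b$. It sets

$$
H'=H+\sum_{e\in E}\xi_e\sqrt{hv_e}\,B_e,\qquad v_e'=v_e+\xi_e\kappa_e\sqrt{hv_e}-hv_e\quad(e\in E),
$$

and leaves the other variances unchanged.

An **exchange step** is specified by a set of pairs $\{e,e'\}$ of distinct edges in a common row, such that the partners of any edge have total variance at most $b^2$. It sets

$$
H'=H,\qquad v'=v+\sum_{\{e,e'\}}\xi_{ee'}\sqrt{hv_ev_{e'}}\,(\mathbf 1_e-\mathbf 1_{e'}).
$$

In either case, let $\alpha$ index the signs.

**Lemma 4.** *For either kind of step there are symmetric matrices $M_\alpha$, independent of the signs, with*

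$$
\|M_\alpha\|_F\le4b,\qquad \sum_\alpha\operatorname{tr}(\Pi M_\alpha^2)\le24b^2,
$$

*such that $\rho'=\rho_k\big(H'-\sqrt h\sum_\alpha\xi_\alpha M_\alpha,\;v'\big)$ satisfies*

$$
\rho'-\rho=O(h),\qquad |\mathbb E\rho'-\rho|\le4bh+O(h^{3/2}).
$$

*For fixed $T,r,b,\eta$, the error terms are uniform over all steps, all $v$ and bounded sets of $H$.*

*Proof.* Let $\mathcal V_\alpha$ be the differential operator corresponding to the coefficient of $\sqrt h\,\xi_\alpha$ in the change of $(Z,v)$, with $\rho$ held fixed. We will arrange that $\mathcal V_\alpha P(Z)=0$. Since the root is simple, Taylor's theorem then gives $\rho'-\rho=O(h)$ and $\mathbb E\rho'-\rho=-h\mathcal D+O(h^{3/2})$, where

$$
\mathcal D=\frac12\sum_\alpha\mathcal V_\alpha^2P(Z)+\sum_{e=pq\in E}v_eP_{pq}.
$$

The last sum is absent for an exchange step. Uniformity follows from compactness and the bound on $\|M_\alpha\|_F$. So it suffices to construct the $M_\alpha$ and prove $|\mathcal D|\le4b$.

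*Revealing step.* Assign each edge of $E$ to an endpoint at which $P_p$ is larger, breaking ties arbitrarily. Fix a vertex $p$. Until further notice, sums run over the edges $e=pq$ assigned to $p$. Put

$$
c_e=a_p^T\Pi a_q,\qquad g=\sum_ev_ec_e^2 .
$$

Then $|c_e|\le\sqrt{P_pP_q}\le P_p$. If $P_p=0$, then $c_e=P_{pq}=0$ by (6); we take $M_e=0$, and by (3) these edges contribute nothing to $\mathcal D$. Otherwise define

$$
w=\begin{cases}\sum_ev_ec_ea_q,& g>b^2P_p^2,\\ a_p,& g\le b^2P_p^2,\end{cases}
\qquad \mu_e=\frac{2c_e}{P_w},\qquad \mu_e'=\frac{\kappa_eP_{pq}}{P_p},
$$

and take $M_e=\sqrt{v_e}\,(\mu_eww^T+\mu_e'a_pa_p^T)$.

In the first case, $\|w\|^2\le\sum_ev_e^2c_e^2\le b^2g$ and $g^2=(a_p^T\Pi w)^2\le P_pP_w$. Therefore, in both cases, $P_w>0$ and

$$
\frac{g\|w\|^2}{P_w}\le b^2P_p,\qquad \frac{g\|w\|^4}{P_w^2}\le b^2 .
$$

The second inequality and (6) give $\|M_e\|_F\le2b+2b$. The first gives

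$$
\sum_e\operatorname{tr}(\Pi M_e^2)\le\frac{8g\|w\|^2}{P_w}+2\sum_e\frac{v_e\kappa_e^2P_{pq}^2}{P_p}\le8b^2P_p+8b^2\sum_e\frac{v_eP_{pq}^2}{P_p}.
$$

Summing over $p$ and using (6) yields $8b^2+16b^2=24b^2$.

The operators are

$$
\mathcal V_e=\sqrt{v_e}\,\big(\mu_e\partial_w+\mu_e'\partial_p-D_{B_e}-\kappa_e\partial_p\partial_q\big),
$$

and $\mathcal V_eP(Z)=0$ by the choice of $\mu_e$ and $\mu_e'$. By (3),

$$
\tfrac12\mathcal V_e^2+v_e\partial_p\partial_q=v_e\mu_e\big(\mu_e'\partial_w\partial_p-\kappa_e\partial_w\partial_p\partial_q-\partial_wD_{B_e}\big).
$$

This vanishes in the second case, where $w=a_p$. In the first case, $\sum_ev_e\mu_eB_e$ is a multiple of $a_pw^T+wa_p^T$, so the terms containing $D_{B_e}$ sum to zero by (3). What remains is

$$
\sum_e\frac{2c_e\kappa_e}{P_pP_w}\,v_eR_p(q,w).
$$

By (5), its absolute value is at most $4bP_p$. Summing over $p$ gives $|\mathcal D|\le4b$.

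*Exchange step.* Let $\alpha=\{e,e'\}$ with $e=jl$ and $e'=jl'$, and put $w_\pm=(a_l\pm a_{l'})/\sqrt2$. Choose $w\in\{a_j,w_+,w_-\}$ to maximize $P_w$. Since $P_{w_+}+P_{w_-}=P_l+P_{l'}$, we have $P_w\ge\frac12\max(P_j,P_l,P_{l'})$. Set

$$
\mu=\frac{P_{jl}-P_{jl'}}{P_w},\qquad M_\alpha=\sqrt{v_ev_{e'}}\,\mu\,ww^T .
$$

Then $\mathcal V_\alpha=\sqrt{v_ev_{e'}}\,\big(\mu\partial_w-\partial_j(\partial_l-\partial_{l'})\big)$ and $\mathcal V_\alpha P(Z)=0$. Because $a_la_l^T-a_{l'}a_{l'}^T=w_+w_-^T+w_-w_+^T$, the identities (3) give $\mathcal V_\alpha^2P=0$ for each possible $w$. Hence $\mathcal D=0$.

Finally, (6) gives $\|M_\alpha\|_F^2\le8(v_e+v_{e'})\le16b^2$, and

$$
\sum_\alpha\operatorname{tr}(\Pi M_\alpha^2)\le4b^2\sum_{e=jl}\frac{v_eP_{jl}^2}{\max(P_j,P_l)}\le8b^2 .\qquad∎
$$

### 3.2. The roots move little along a random walk

**Proposition 5.** *Fix $\tau>0$, $\theta\ne0$ and a compact set of states with variances in $[0,b^2]$. For all sufficiently small $h$, the following holds. Any walk $(H_t,v_t)$ that starts from a deterministic state, stays in this set, and makes $J=\lceil\tau/h\rceil$ adaptively chosen steps of the above kinds satisfies, for every $k$,*

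$$
\mathbb E\exp\big(\theta[\rho_k(H_J,v_J)-\rho_k(H_0,v_0)]\big)\le2N\exp\big(\tau(4|\theta|b+12\theta^2b^2)\big).
$$

*Proof.* As $\eta\to0$, the roots converge uniformly on compact sets. So it suffices to prove the bound for a fixed small $\eta>0$, with $3N/2$ in place of $2N$. For $\zeta\in(0,1)$ and symmetric $\Delta$, define

$$
\Phi(H,v,\Delta)=e^{\theta\rho_k(H-\Delta,v)}\operatorname{tr}e^{\theta\Delta},\qquad
\Psi(H,v)=\min_\Delta\big\{\Phi(H,v,\Delta)+\zeta\|\Delta\|_F^2\big\}.
$$

By monotonicity, $\rho_k(H,v)-\rho_k(H-\Delta,v)$ lies between the extreme eigenvalues of $\Delta$. Together with the choice $\Delta=0$, this gives

$$
e^{\theta\rho_k(H,v)}\le\Psi(H,v)\le Ne^{\theta\rho_k(H,v)}. \tag{8}
$$

Let $\Delta$ be a minimizer at the current state. By (8), $\|\Delta\|_F=O(\zeta^{-1/2})$. Here and below, implied constants are independent of $h$, and depend on $\zeta$ only where indicated. Let $\Pi$ be the gradient of $\rho_k$ at $(H-\Delta,v)$, and let $\Pi'=e^{\theta\Delta}/\operatorname{tr}e^{\theta\Delta}$. Stationarity gives

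$$
\theta\,\Phi\cdot(\Pi'-\Pi)=-2\zeta\Delta=O(\sqrt\zeta). \tag{9}
$$

Apply Lemma 4 at $(H-\Delta,v)$, and use $\Delta'=\Delta+\sqrt h\sum_\alpha\xi_\alpha M_\alpha$ as a trial matrix after the step. The second derivative of $\operatorname{tr}e^{\theta\Delta}$ in direction $M$ is at most $\theta^2\operatorname{tr}(e^{\theta\Delta}M^2)$. Therefore

$$
\mathbb E\,\Phi(H',v',\Delta')\le\Phi\cdot\Big(1+4|\theta|bh+\frac{\theta^2h}2\sum_\alpha\operatorname{tr}(\Pi'M_\alpha^2)\Big)+O_\zeta(h^{3/2}).
$$

By (9) and $\|M_\alpha\|_F\le4b$, replacing $\Pi'$ by $\Pi$ costs $O(h\sqrt\zeta)$. The expected penalty increases by $O(h\zeta)$. Thus

$$
\mathbb E\,\Psi(H',v')\le\big(1+h(4|\theta|b+12\theta^2b^2)\big)\Psi(H,v)+O(h\sqrt\zeta)+O_\zeta(h^{3/2}).
$$

Iterate $J$ times and apply (8), choosing first $\zeta$ and then $h$ small. ∎

To apply the proposition, let $X$ have independent centered entries in $[-b,b]$ with variances $v$. We expose each entry gradually, using its own signs. Suppose its current law $\pi$ has mean $\bar x$ and variance $u$. If $u<4b^2h$, leave it unchanged. Otherwise replace it by the probability measure

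$$
\big(1+\xi\sqrt{h/u}\,(x-\bar x)\big)\,\pi(dx).
$$

The mean changes by $\xi\sqrt{hu}$. The variance becomes $u+\xi\kappa\sqrt{hu}-hu$, where $\kappa=u^{-1}\int(x-\bar x)^3\,d\pi\in[-2b,2b]$. So if $\bar X_t$ is the matrix of current means, then $(H+\mathcal B(\bar X_t),v_t)$ makes revealing steps and stays in a fixed compact set.

After $J$ steps, draw each entry from its current law. The laws form a martingale, so the result is distributed as $X$. The expectation of $u-4b^2h$ after a step is at most $1-h$ times its previous value, so

$$
\mathbb E(X-\bar X_J)_e^2=\mathbb E(v_J)_e\le e^{-\tau}v_e+4b^2h. \tag{10}
$$

### 3.3. From roots to eigenvalues

The randomness left at the end of the walk is controlled with three known results.

**Theorem 6** (Marcus, Spielman and Srivastava [19, Thms. 4.1, 5.1]; Tropp [25]; Talagrand and Ledoux, see [4, Thm. 6.10]).

1. *If $y_l$ are independent random vectors with $\sum_l\mathbb Ey_ly_l^T\preceq uI$ and $\mathbb E\|y_l\|^2\le u'$, then the roots of $\mathbb E\det(xI-\sum_ly_ly_l^T)$ are at most $(\sqrt u+\sqrt{u'})^2$.*
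2. *If $S_l\succeq0$ are independent $N\times N$ matrices of norm at most $R$, then $\|\sum S_l\|\le2\|\sum\mathbb ES_l\|+R(\log N+t)$ with probability at least $1-e^{-t}$.*
3. *A convex $1$-Lipschitz function of independent variables in $[-b,b]$ exceeds its mean by more than $2b\sqrt{2t}$ with probability at most $e^{-t}$.*

Part 1 is stated in [19] with $\sum_l\mathbb Ey_ly_l^T=uI$. The form above follows by adding short deterministic vectors, which can only increase the roots.

**Lemma 7.** *(a) For all $H,v,k$, we have $|\rho_k(H,v)-\lambda_k(H)|\le2\sqrt{\nu(v)}$.*

*(b) Let $X$ have independent centered entries in $[-b,b]$ with variances $v$, and let $L\ge\max(1,\log N)$. With probability at least $1-e^{-L}$,*

$$
\|\mathcal B(X)\|\le C\big(\sqrt{\nu(v)}+b\sqrt L\big).
$$

For $T=I$, part (b) is due to Bandeira and van Handel [2].

*Proof.* (a) Let $y_l$ be the columns of $TX$, where $X$ has independent centered entries with variances $v$. Then

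$$
P_v(xI)=x^{r-d}\,\mathbb E\det\Big(x^2I-\sum_ly_ly_l^T\Big),
$$

and Theorem 6(1) applies with $u=u'=\nu(v)$. So every $|\rho_k(0,v)|$ is at most $2\sqrt{\nu(v)}$. Now $H\preceq\lambda_k(H)I+R$ for some $R\succeq0$ of rank at most $k-1$. Lemma 2 gives $\rho_k(H,v)\le\lambda_k(H)+\rho_1(0,v)$. The lower bound is symmetric.

(b) First consider $\xi\circ W$, where $W$ is deterministic with entries in $[0,b]$. Expose this matrix as above, with $H=0$ and $\tau=1$. The entries of $\bar X_J$ are independent, symmetric and bounded by $W_e$. By (10), their second moments are at least $W_e^2/2$ for small $h$, so $\mathbb E|(\bar X_J)_e|\ge W_e/2$. Jensen's inequality and the contraction principle give

$$
\mathbb E\|\mathcal B(\xi\circ W)\|\le2\,\mathbb E\|\mathcal B(\bar X_J)\|=2\,\mathbb E\lambda_1(\mathcal B(\bar X_J)).
$$

We have $v_J\le W\circ W$ entrywise. Apply (a) at both ends of the walk. In between, use Proposition 5 with $\theta=\sqrt L/b$, and Jensen's inequality. This bounds the right side by $8\sqrt{\nu(W\circ W)}+Cb\sqrt L$.

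For general $X$, symmetrization gives $\mathbb E\|\mathcal B(X)\|\le2\,\mathbb E\|\mathcal B(\xi\circ|X|)\|$, and Theorem 6(2) gives $\mathbb E\nu(X\circ X)\le2\nu(v)+2b^2L$. This proves the bound in expectation. Theorem 6(3), applied to $X\mapsto\|TX\|$, completes the proof. ∎

**Theorem 8.** *Suppose $\|T\|\le1$, $\|T\|_F^2\le2r$ and $\max(1,\log N)\le L\le s$. Let $X$ be of type (B) or (H), and let $v^0$ be the array with all entries $1/r$. For every symmetric $H$, with probability at least $1-Ce^{-L}$,*

$$
\max_{k\le N}\big|\lambda_k(H+\mathcal B(X))-\rho_k(H,v^0)\big|\le C\beta .
$$

*Proof.* Put $b=s^{-1/2}$ and $\tau=\log(es/L)$. Then $1\le\tau\le2L$, $e^{-\tau}\le b^2L$ and $\beta=b\sqrt{\tau L}$. Apply Proposition 5 with $\theta=\pm\sqrt{L/\tau}/b$. Markov's inequality and a union bound show that any walk covered by the proposition satisfies

$$
\max_k|\rho_k(H_J,v_J)-\rho_k(H_0,v_0)|\le4b\tau+15b\sqrt{\tau L}\le C\beta, \tag{11}
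$$

except with probability $4N^2e^{-3L}\le4e^{-L}$.

Note that $\nu(v^0)\le2$. We prove the theorem, with $v$ in place of $v^0$, for any $X$ whose entries are independent, centered and bounded by $b$, with variances satisfying $\nu(v)\le6$. This includes type (B).

Expose $X$ for time $\tau$, and put $H_J=H+\mathcal B(\bar X_J)$. By (10), $\nu(\mathbb Ev_J)\le7b^2L$ for small $h$. The entries of $X-\bar X_J$ are independent, centered and bounded by $2b$. By Lemma 7(b) and Weyl's inequality,

$$
\max_k|\lambda_k(H+\mathcal B(X))-\lambda_k(H_J)|\le Cb\sqrt L .
$$

The entries of $v_J$ are independent and at most $b^2$. By Theorem 6(2) and Lemma 7(a),

$$
\max_k|\lambda_k(H_J)-\rho_k(H_J,v_J)|\le Cb\sqrt L .
$$

Each estimate fails with probability at most $e^{-L}$. Combining them with (11) proves the claim. Type (H) is reduced to this case in Appendix A.1. ∎

## 4. Sparse sketching matches Gaussian sketching: $\sigma_i(AX)/\bar\sigma_i=1+O(\beta)$

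We begin with deterministic bounds on the predicted values. For $i\le r$, put

$$
\vartheta_i=\frac{r-i+1}r,\qquad t_i=\frac1r\sum_{j\ge i}\sigma_j^2,\qquad \omega_i=\max(\sigma_i^2,t_i).
$$

**Lemma 9.** *The roots $\gamma_i$ of $p_A$ are real and nonnegative. They are nondecreasing and Lipschitz in each $\sigma_j^2$. Moreover,*

$$
\frac{\sqrt{r+1}-\sqrt i}{\sqrt r}\,\sigma_i\le\bar\sigma_i\le\sqrt{\vartheta_i}\,\sigma_i+\sqrt{t_i},\qquad
\frac{\vartheta_i^3}{36}\,\omega_i\le\gamma_i\le4\omega_i. \tag{12}
$$

*In particular, $\bar\sigma_i\ge\vartheta_i\sigma_i/3$.*

*Proof.* Let $f$ be monic with real roots, collected in a diagonal matrix $\Lambda$. For $u\geq0$,

$$
f(x)-uf'(x)=\det(xI-\Lambda-u\mathbf 1\mathbf 1^T). \tag{13}
$$

The factors defining $p_A$ commute, so any one of them may be applied last. The first two assertions follow from (13) and Weyl's inequality.

The roots of $f'$ are the eigenvalues of the compression of $\Lambda$ to $\mathbf 1^\perp$. By interlacing, the $(k+1)$th root of $f-uf'$ is at most the $k$th root of $f'$. Applying this $i-1$ times, $\gamma_i$ is at most the largest root of

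$$
\prod_{j\ge i}\Big(1-\frac{\sigma_j^2}r\frac d{dx}\Big)x^{r-i+1}.
$$

This is the expected characteristic polynomial for independent vectors in $\mathbb R^{r-i+1}$ with covariances $(\sigma_j^2/r)I$, $j\ge i$. Theorem 6(1) gives both upper bounds in (12).

By monotonicity, $\gamma_i$ is at least the $i$th root of $(1-\frac{\sigma_i^2}r\frac d{dx})^ix^r$. That root is $\sigma_i^2/r$ times the smallest root of the Laguerre polynomial $L_i^{(r-i)}$, which exceeds $(\sqrt{r+1}-\sqrt i)^2$ by [17]. This gives the first lower bound, and hence $\bar\sigma_i\ge\vartheta_i\sigma_i/3$.

Finally, let $z_1,\dots,z_r$ be the roots of $\prod_{j\ge i}(1-\frac{\sigma_j^2}r\frac d{dx})x^r$. From the leading coefficients,

$$
\sum_k(z_k-t_i)^2=\frac{r-1}r\sum_{j\ge i}\sigma_j^4\le r\,t_i\sigma_i^2. \tag{14}
$$

At least $r-i+1$ of the $z_k$ are at most $\gamma_i$, so $\gamma_i\ge t_i-\sigma_i\sqrt{t_i/\vartheta_i}$. If $t_i\ge4\sigma_i^2/\vartheta_i$, this is at least $\omega_i/2$. Otherwise $\gamma_i\ge\vartheta_i^2\sigma_i^2/9\ge\vartheta_i^3\omega_i/36$. ∎

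We can now prove the main result.

**Theorem 10.** *There is an absolute constant $C_0$ with the following property. Let $A\in\mathbb R^{m\times n}$ be arbitrary, let $0<\delta\le1/2$, and put $L=\log(2r/\delta)$. Let $X\in\mathbb R^{n\times r}$ be an embedding matrix with parameter $s\ge L$, and set*

$$
\epsilon_i=C_0\Big(\frac r{r-i+1}\Big)^5\sqrt{\frac Ls\log\frac{es}L}.
$$

*With probability at least $1-\delta$, simultaneously for all $i\le r$ with $\epsilon_i\le1$,*

$$
(1-\epsilon_i)\,\bar\sigma_i\le\sigma_i(AX)\le(1+\epsilon_i)\,\bar\sigma_i .
$$

*Proof.* Type (G) follows from type (B). Indeed, apply the theorem to $k^{-1/2}[A,\dots,A]$, with $k$ copies of $A$, and a sketch with entries $\pm r^{-1/2}$. The predicted values do not change, and the sketch converges in distribution to a Gaussian sketch of $A$ as $k\to\infty$. The event in question is closed, so its probability bound passes to the limit.

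Let $X$ be of type (B) or (H). We assume here that $d=\operatorname{rank}A\le d_0:=r+\lceil r^9/\delta\rceil$, and show that, with probability at least $1-\delta/2$,

$$
|\sigma_i(AX)^2-\gamma_i|\le C\beta\vartheta_i^{-5}\gamma_i \tag{15}
$$

for all $i$ with $\epsilon_i\le1$. This implies the stated bounds. Appendix A.2 removes the assumption on the rank.

We will use Theorem 8 at most $3r$ times, with $L$ replaced by a fixed large multiple of $L$. This multiple exceeds $\log(d_0+r)$, makes the total failure probability at most $\delta/2$, and changes $\beta$ by at most a constant factor. If $C_0$ is large, then $\epsilon_i\le1$ ensures that $s$ exceeds this multiple of $L$, and that $\beta/\vartheta_i^2$ is as small as needed below.

For $i>d$, both $\sigma_i(AX)$ and $\gamma_i$ vanish. Fix $i\le d$, and scale $A$ so that $\omega_i=1$. From the thin SVD $A=U\Sigma V^T$, define

$$
S=\Sigma(I+\Sigma^2)^{-1/2},\qquad T=SV^T,\qquad H(y)=\begin{bmatrix}I-S^2&0\\0&yI_r\end{bmatrix}.
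$$

Then $\|T\|\le1$ and $\|T\|_F^2\le i-1+rt_i\le2r$. Let $\phi(y)$ be the $i$th smallest eigenvalue of $H(y)+\mathcal B(X)$. The upper left block of this matrix is positive definite, and its Schur complement is $yI-X^TA^TAX$. Hence $\phi(y)$ has the sign of $y-\sigma_i(AX)^2$.

*The value $\phi(\gamma_i)$ is small.* We claim that the $i$th smallest of the roots $\rho_k(H(\gamma_i),v^0)$ is zero. Their negatives are the roots of

$$
Q(x)=\mathbb E\det\big(xI+H(\gamma_i)+\mathcal B(G)\big),
$$

where $G$ is of type (G). For $x\ge0$, put $A_x=((1+x)I-S^2)^{-1/2}SV^T$. Taking a Schur complement gives

$$
Q(x)=\det\big((1+x)I-S^2\big)\prod_{j=1}^r\big(\gamma_i+x-\gamma_j(A_x)\big).
$$

By Lemma 9, each factor in the product is locally Lipschitz and increases with slope at least $1$. Also $\gamma_j(A_0)=\gamma_j$. Counting multiplicities, $Q$ therefore has $\#\{j:\gamma_j>\gamma_i\}<i$ positive roots and $\#\{j:\gamma_j\ge\gamma_i\}\ge i$ nonnegative roots. This proves the claim, and Theorem 8 gives

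$$
|\phi(\gamma_i)|\le C\beta. \tag{16}
$$

*The slope of $\phi$ is not small.* Let $V_1$ consist of the first $i-1$ columns of $V$. Apply Theorem 8 with $H=0$, once to $T$ and once to $V_1^T$. By Lemmas 7(a) and 9,

$$
\|TX\|\le C,\qquad \sigma_{i-1}(V_1^TX)\ge\vartheta_i/3-C\beta\ge\vartheta_i/6. \tag{17}
$$

The second estimate is not needed when $i=1$.

Let $(u,z)$ be a unit eigenvector of $H(y)+\mathcal B(X)$ with eigenvalue $\lambda$, where $|\lambda|\le1/4$ and $|y|\le5$. Then

$$
(I-S^2-\lambda I)u=-TXz,\qquad X^TVSu=(\lambda-y)z .
$$

Write $u=u_1+u_2$, where $u_1$ is supported on the coordinates with $S_{jj}^2>1/2$ and $u_2$ on the others. The former all have $j<i$, because $\sigma_i\le1$. The first equation gives $\|u_2\|\le C\|z\|$. The second, together with (17), gives

$$
\frac{\vartheta_i}{6\sqrt2}\|u_1\|\le6\|z\|+C\|u_2\| .
$$

Hence $\|z\|^2\ge c\vartheta_i^2$.

The function $\phi$ is continuous and piecewise analytic, with $\phi'(y)=\|z\|^2$ for a corresponding unit eigenvector. So $\phi'\ge c\vartheta_i^2$ wherever $|\phi|\le1/4$ and $|y|\le5$. Since $0\le\gamma_i\le4$, it follows from (16) that $\phi$ vanishes within $C\beta\vartheta_i^{-2}$ of $\gamma_i$. Its only zero is $\sigma_i(AX)^2$, and $\gamma_i\ge\vartheta_i^3/36$ by (12). This proves (15). ∎

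### 4.1. The tail term and rank estimation

Theorem 10 and (12) give a bound of the same form as (1).

**Corollary 11.** *On the event of Theorem 10, whenever $\epsilon_i\le1$ and $\sigma_i>0$,*

$$
(1-\epsilon_i)\Big(1-\sqrt{\frac ir}\Big)\le\frac{\sigma_i(AX)}{\sigma_i(A)}\le(1+\epsilon_i)\Bigg(\sqrt{\frac{r-i+1}r}+\sqrt{\frac1r\sum_{j\ge i}\frac{\sigma_j^2}{\sigma_i^2}}\Bigg).
$$

For $r\le n$, the last bracket is at most $2\sqrt{\vartheta_i}+(\sigma_{r+1}/\sigma_i)\sqrt{(n-r)/r}$, which is no larger than the right side of (1). So sparse sketches obey the Gaussian bounds with the same leading constants, and the tail enters only through its Frobenius norm.

The estimator of [20] sketches a second time and computes $\sigma_i(YAX)$. Let $Y^T\in\mathbb R^{m\times2r}$ be an independent embedding matrix with parameter $s\ge CL$. Corollary 11, applied to $(AX)^T$, gives

$$
\tfrac14\,\sigma_i(AX)\le\sigma_i(YAX)\le2\,\sigma_i(AX)\qquad\text{for all } i\le r,
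$$

with probability at least $1-\delta$. With both sketches of type (H), and fixed accuracy and failure probability, the estimator costs $O(mn\log r+r^3)$ operations for dense $A$.

Theorem 10 also covers $X$ preceded by any independent orthogonal transform, since this does not change the singular values of $A$. In particular, it covers real hashed trigonometric transforms whose hashing matrix is of type (H).

### 4.2. How sparse the sketch can be

By Theorem 10, relative error $\epsilon\le1/2$ for all $i\le0.9r$ is achieved when

$$
s\ge C\epsilon^{-2}\log(1/\epsilon)\log(2r/\delta).
$$

The next result shows that, for sparse sign matrices, at most the factor $\log(1/\epsilon)$ can be removed.

**Proposition 12.** *Let $1\le s\le\sqrt r$ and $d=\lceil\sqrt r\rceil$. Let $A=[I_d\;\;0]$, and let $X$ be a sparse sign matrix. With probability tending to $1$ as $r\to\infty$, uniformly in $s$,*

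$$
\sigma_1(AX)\ge\Big(1+c\min\Big\{1,\sqrt{\frac{\log r}s}\Big\}\Big)\bar\sigma_1 .
$$

*Proof.* Slud's inequality [23] states that, for $p\le1/4$ and an integer $k\in[rp,r]$,

$$
\mathbb P\{\operatorname{Bin}(r,p)\ge k\}\ge\mathbb P\Big\{\mathcal N(0,1)\ge\frac{k-rp}{\sqrt{rp(1-p)}}\Big\}.
$$

Take $p=s/r$ and $k=\lceil s+\frac14\sqrt{s\log r}\rceil$. For large $r$, the threshold on the right is at most $\frac12\sqrt{\log r}$, so the probability is at least $r^{-1/4}$. Thus, except with probability $\exp(-r^{1/4})$, one of the first $d$ rows of $X$ has at least $k$ nonzeros. In that case

$$
\sigma_1(AX)^2\ge1+\tfrac14\sqrt{\log r/s}.
$$

On the other hand, (12) gives $\bar\sigma_1\le1+2r^{-1/4}$, and $r^{-1/4}=o(\min\{1,\sqrt{\log r/s}\})$. ∎

## 5. Discussion

Several questions remain. We do not know whether the factor $\log(1/\epsilon)$ is needed; it comes from the length $\tau$ of the walk. Proposition 12 uses fluctuations of the row norms, so it does not apply to hashing matrices, for which a better dependence on $\epsilon$ may be possible.

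Theorem 10 gives no information on the last $O(\beta^{1/5}r)$ indices. For small $\beta$, these lie among the values that the estimator of [20] discards. We have not optimized the exponent $5$ or the constant $C_0$, and the explicit bound (1) may be more informative for small Gaussian sketches.

Finally, a randomized trigonometric transform makes the input incoherent, which ought to permit hashing with a single nonzero per row. Our proof takes no advantage of incoherence and does not cover that case.

## Appendix A. Additional proofs

### A.1. Theorem 8 for hashing matrices

Keep $b$ and $\tau$ as in the proof of Theorem 8. Call the intersection of a row with a column block a *cell*. Under $v^0$, every cell has total variance $b^2$.

Starting from $v^0$, make $J$ exchange steps. Each step uses all pairs in a common cell whose two variances are at least $rb^2h$. Cell totals are preserved. The variances stay nonnegative, because an active $v_e$ changes by at most $b\sqrt{rhv_e}\le v_e$. Different cells evolve independently, and the positions within a cell are exchangeable. In particular, $\mathbb Ev_J=v^0$.

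For one cell, put $Q=b^4-\sum_ev_e^2=\sum_{e\ne e'}v_ev_{e'}$. Inactive pairs contribute $O(h)$ to this sum, so one step gives $\mathbb EQ'\le(1-h)Q+O(h^2)$. Hence

$$
\mathbb EQ_J\le e^{-\tau}b^4+O(h).
$$

Now choose one position $e^*$ in each cell, with probabilities $(v_J)_e/b^2$. Let $W$ equal $b$ at the chosen positions and zero elsewhere. These positions are uniform and independent, so $X=\xi\circ W$, with fresh signs, is of type (H). Put

$$
\tilde X=\xi\circ\sqrt{v_J},\qquad u_e=\big(W_e-\sqrt{(v_J)_e}\big)^2 .
$$

Since $u_e\le|W_e^2-(v_J)_e|$, the sum of $u$ over a cell is at most $2(b^2-(v_J)_{e^*})\le2b^2$. Its expectation is at most $2\,\mathbb EQ_J/b^2$. By exchangeability, $\mathbb Eu_e\le3e^{-\tau}/r$ for small $h$. Theorem 6(2), applied to the independent cells, shows that with probability at least $1-2e^{-L}$,

$$
\nu(u)\le Cb^2L,\qquad \nu(v_J)\le4+2b^2L\le6 .
$$

Condition on $v_J$ and $W$ satisfying these bounds. Except with probability $Ce^{-L}$, Lemma 7(b) gives $\|\mathcal B(X-\tilde X)\|\le Cb\sqrt L$, and the case already proved gives

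$$
\max_k|\lambda_k(H+\mathcal B(\tilde X))-\rho_k(H,v_J)|\le C\beta .
$$

Finally, (11) for the exchange walk compares $\rho_k(H,v_J)$ with $\rho_k(H,v^0)$. ∎

### A.2. Theorem 10 for matrices of arbitrary rank

Suppose $\operatorname{rank}A>d_0$. Let $A_1$ be the truncation of the SVD of $A$ to rank $d_0$. Put $M=A^TA-A_1^TA_1$ and $t=\operatorname{tr}M/r$. For every $i\le r$,

$$
\|M\|_F^2\le\sigma_{d_0+1}^2\operatorname{tr}M\le\frac{(r\omega_i)^2}{d_0-r}.
$$

By (12), $\omega_i\le36r^3\gamma_i$. Hence $\|M\|_F\le36\sqrt{\delta/r}\,\gamma_i$.

The rows $x_j^T$ of $X$ are independent and centered, with covariance $I/r$ and $\mathbb E\|x_j\|^4\le2$. The terms of

$$
X^TMX-tI=\sum_jM_{jj}(x_jx_j^T-I/r)+\sum_{j<k}M_{jk}(x_jx_k^T+x_kx_j^T)
$$

are orthogonal in $L^2$, so $\mathbb E\|X^TMX-tI\|_F^2\le2\|M\|_F^2$. By the inequalities of Markov and Weyl, with probability at least $1-\delta/2$,

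$$
|\sigma_i(AX)^2-\sigma_i(A_1X)^2-t|\le72\gamma_i/\sqrt r\qquad(i\le r).
$$

The predicted values behave in the same way. By the identity in (14), the polynomial formed from the discarded singular values alone has all its roots within $\|M\|_F$ of $t$. The remaining factors of $p_A$ commute with translation and, by (13), preserve the coordinatewise order between lists of roots. Therefore

$$
|\gamma_i-\gamma_i(A_1)-t|\le\|M\|_F .
$$

Since $r^{-1/2}\le\beta$ and $\gamma_i(A_1)\le\gamma_i$, estimate (15) for $A_1$ implies (15) for $A$ with a larger constant. The total failure probability is at most $\delta$. ∎
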